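# Strong convergence without viscosity for polynomial and rational monotone mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the closed convex subsets $C$ of a Hilbert space on which projection and extragradient-like algorithms converge strongly, with no viscosity term, for all solvable problems with polynomial or rational data. They are exactly the sets in which every sequence converging weakly to a point outside the intrinsic core converges strongly. On such sets, which include subspaces and balls, we obtain strong convergence to a common solution of a monotone Lipschitzian variational inequality and a strictly pseudocontractive fixed point problem. We assume the usual step size bounds and a fixed ratio between the two step sizes. On every other closed convex set, such as a half-space of an infinite-dimensional space, strong convergence fails for some affine inverse-strongly monotone mapping. On sets of the first kind we also prove a strong mean ergodic theorem for rational nonexpansive self-mappings with a fixed point. Both convergence theorems fail for entire mappings on a ball of $\ell^2$.

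*2020 Mathematics Subject Classification.* 47H05, 47H09, 47H25, 47J20, 47J25.

*Key words and phrases.* Extragradient-like algorithm, variational inequality, strictly pseudocontractive mapping, polynomial mapping, Kadec–Klee property, nonlinear ergodic theorem.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. For $A:C\to H$, we write $VI(C,A)$ for the set of $p\in C$ with
$$\langle Ap,y-p\rangle\ge0,\quad\forall y\in C.$$
Given $\alpha>0$, the mapping $A$ is *$\alpha$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. Given $k\in[0,1)$, a mapping $T:C\to C$ is *$k$-strictly pseudocontractive* if $I-T$ is $\frac{1-k}2$-inverse-strongly monotone. Its fixed point set is $Fix(T)$.

For nonexpansive $T$, Takahashi and Toyoda [19] approximated a point of $VI(C,A)\cap Fix(T)$ by a Mann-type algorithm. Nadezhkina and Takahashi [18] did so with Korpelevich's extragradient step [17]. Both algorithms converge weakly. Strong convergence is usually obtained by adding a vanishing viscosity or steepest descent term. Jung [16] used such a term in a composite algorithm for strictly pseudocontractive $T$ on a closed subspace.

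In general some modification is necessary, by the examples of Genel and Lindenstrauss [12], Baillon [3], Güler [14] and Hundal [15]. Recent examples concern Cesàro means [5], the Douglas–Rachford algorithm [7] and FISTA [10]. The examples known to us use a specially constructed nonlinear mapping or convex set, so they do not tell us what happens for simple data.

On the other hand, strong convergence is known under compactness, interior point or symmetry assumptions. Odd mappings, and hence linear ones, were treated in [2, 4]. Brézis and Browder [6], Gripenberg [13] and Wittmann [20] replaced oddness by inequalities imposed on pairs of points. Least squares problems on an $\ell^1$-ball were treated in [8].

In this paper we decide when the modification is needed for algebraic data. We call a mapping on $C$ *rational* if, for some fixed $m$, its restriction to each segment of $C$ has the form $P(t)/Q(t)$. Here $P$ is an $H$-valued polynomial, $Q$ is a real polynomial without zeros on the segment, and both have degree at most $m$. Polynomial mappings of every degree are included.

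The *intrinsic core* $\operatorname{icr}C$ consists of the points $p\in C$ such that, for each $x\in C$, we have $p-c(x-p)\in C$ for some $c>0$. We call $C$ a *Kadec–Klee set* if
$$x_n\in C,\quad x_n\rightharpoonup p\notin\operatorname{icr}C\quad\Longrightarrow\quad x_n\to p.$$
Examples are closed affine subspaces, balls, boundedly compact convex sets, and the $\ell^r$-balls in $\ell^2$ for $1\le r\le2$.

Our main result, Theorem 3.5, says that the viscosity-free Algorithm 3.1 converges strongly for all solvable rational problems if and only if $C$ is a Kadec–Klee set. On such a set, no symmetry or compactness of the data is needed. On any other set, an affine $A$ and $T=I$ already give a counterexample. In particular, one linear inequality can destroy strong convergence for a linear operator.

We also extend von Neumann's mean ergodic theorem, with norm convergence, to rational nonexpansive self-mappings of Kadec–Klee sets that have a fixed point (Theorem 3.6). Neither convergence theorem extends to entire mappings (Theorem 3.7).

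## 2. Preliminaries and lemmas

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Recall that $z=P_Cx$ satisfies $\langle x-z,y-z\rangle\le0$ for all $y\in C$. Let $\mathrm{Ch}_n$ be the Chebyshev polynomial of degree $n$, so that $\mathrm{Ch}_n(\cosh\chi)=\cosh n\chi$. The following facts are classical; for (iii) and (iv) see [9].

**Lemma 2.1.**

(i) (Minty) *If $A:C\to H$ is continuous, $q\in C$ and $\langle Au,u-q\rangle\ge0$ for all $u\in C$, then $q\in VI(C,A)$.*

(ii) (Baillon [1]) *If $T:C\to C$ is nonexpansive and has a fixed point, then the Cesàro means of each orbit converge weakly to a fixed point.*

(iii) (Bernstein) *Let $h$ be analytic and bounded by $M$ inside the ellipse with foci $\pm1$ and sum of semiaxes $\varrho>1$. Then some polynomial of degree at most $n$ approximates $h$ on $[-1,1]$ within $2M\varrho^{-n}/(\varrho-1)$.*

(iv) *A polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $\mathrm{Ch}_n(|t|)$ at real $t$ with $|t|\ge1$, and by $(2|t|+1)^n$ at complex $t$.*

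**Lemma 2.2.** *If $0\in\operatorname{icr}C$ and $D\subset C$ is bounded, then $-cD\subset C$ for some $c\in(0,1]$.*

*Proof.* Otherwise there are $x_n\in D$ with $-4^{-n}x_n\notin C$. The point $x=\sum_{n\ge1}2^{-n}x_n$ lies in $C$, so $-cx\in C$ for some $c\in(0,1]$. Also $c(x-2^{-n}x_n)\in C$. Hence the midpoint $-c2^{-n-1}x_n$ lies in $C$. Since $0\in C$, this is a contradiction for large $n$. □

**Lemma 2.3.** *Given $m$ and $c\in(0,1]$, there is $\Gamma$ with the following property. If $g=P/Q$, where $P,Q$ are real polynomials of degree at most $m$ and $Q$ has no zero on $[-c,1]$, then*
$$|g(-a)|\le\Gamma\max_{[0,1]}|g|\quad\text{for some }a\in[c/2,c].$$

*Proof.* On polynomials of degree at most $m$, the maximum norms over $[0,1]$ and $[-c,-c/2]$ are equivalent, with a constant $\kappa$. Let $-a$ maximize $|Q|$ on the second interval. Then
$$|P(-a)|\le\kappa\max_{[0,1]}|g|\max_{[0,1]}|Q|\le\kappa^2\max_{[0,1]}|g|\,|Q(-a)|.\qquad\square$$

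The next lemma shows that inequalities of the kind assumed in [6, 13] hold automatically for rational mappings. For gradients, (i) is related to the engulfing property of convex functions [11].

**Lemma 2.4.** *Let $0\in\operatorname{icr}C$, and let $D\subset C$ be bounded.*

(i) *If $A:C\to H$ is monotone and rational, there is $K$ such that*
$$0\le\langle Ax-Ay,x-y\rangle\le K\big(\langle Ax-A0,x\rangle+\langle Ay-A0,y\rangle\big),\quad\forall x,y\in D.$$

(ii) *If $T:C\to H$ is nonexpansive and rational, $T0=0$, and $\delta(x)=\|x\|^2-\|Tx\|^2$, there is $K$ such that*
$$|\langle x,y\rangle-\langle Tx,Ty\rangle|\le K(\delta(x)+\delta(y)),\quad\forall x,y\in D.$$

*Proof.* Take $c$ from Lemma 2.2, and let $x,y\in D$.

(i) We may assume $A0=0$. Put $\varphi(x)=\langle Ax,x\rangle$ and $\sigma(x,y)=\langle Ax,y\rangle+\langle Ay,x\rangle$. Monotonicity means that $\sigma(u,v)\le\varphi(u)+\varphi(v)$ for $u,v\in C$.

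The rational function $g(t)=\langle A(tx),x\rangle$ is nondecreasing on $[-c,1]$, with $g(0)=0$ and $g(1)=\varphi(x)$. Lemma 2.3 gives $a\in[c/2,c]$ such that $x'=-ax$ satisfies $\varphi(x')\le\Gamma\varphi(x)$. Choose $y'=-by$ in the same way. Since $ax+x'=by+y'=0$, the sum
$$ab\,\sigma(x,y)+a\,\sigma(x,y')+b\,\sigma(x',y)+\sigma(x',y')\tag{2.1}$$
vanishes. Bounding its last three terms from above, we get
$$-ab\,\sigma(x,y)\le(1+2\Gamma)(\varphi(x)+\varphi(y)).$$
The claim follows because $\langle Ax-Ay,x-y\rangle=\varphi(x)+\varphi(y)-\sigma(x,y)$.

(ii) Now put $\sigma(x,y)=2\langle x,y\rangle-2\langle Tx,Ty\rangle$. Nonexpansiveness means that $\sigma(u,v)\le\delta(u)+\delta(v)$. For $t\in[0,1]$,
$$\|T(tx)-tTx\|^2=(1-t)\|T(tx)\|^2+t\|T(tx)-Tx\|^2-t(1-t)\|Tx\|^2\le t(1-t)\delta(x).$$
Moreover $t\|x\|-\|T(tx)\|\le\|x\|-\|Tx\|$, so $\delta(tx)\le2\delta(x)$. Apply Lemma 2.3 to $g(t)=\delta(tx)+\|T(tx)-tTx\|^2$. We obtain $x'=-ax$ with
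$$\delta(x')+\|aTx+Tx'\|^2\le3\Gamma\delta(x),$$
and likewise $y'=-by$. The sum (2.1) now equals $-2\langle aTx+Tx',bTy+Ty'\rangle$, which is at least $-3\Gamma(\delta(x)+\delta(y))$. Hence $-ab\,\sigma(x,y)\le(1+9\Gamma)(\delta(x)+\delta(y))$. □

We treat two kinds of step together. Let $x\in C$ and $0<\lambda\le\bar\lambda$.

- **(P)** $A$ is $\alpha$-inverse-strongly monotone, $\bar\lambda<2\alpha$, and $y=x$.
- **(E)** $A$ is monotone and $L$-Lipschitzian, $\bar\lambda L<1$, and $y=P_C(x-\lambda Ax)$.

In both cases put $z=P_C(x-\lambda Ay)$ and $\zeta=x-\lambda Ay-z$. Let $\hat z=z$ in case (P) and $\hat z=y$ in case (E). The following estimate is standard.

**Lemma 2.5.** *Let $\theta=1-\bar\lambda/(2\alpha)$ in case* (P) *and $\theta=1-\bar\lambda L$ in case* (E). *For all $u\in C$ we have $\langle\zeta,z-u\rangle\ge0$ and*
$$\|z-u\|^2\le\|x-u\|^2-\theta\big(\|x-y\|^2+\|y-z\|^2\big)-2\lambda\langle Au,\hat z-u\rangle-2\langle\zeta,z-u\rangle.$$

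*Proof.* The first inequality is the projection property. Next,
$$\|z-u\|^2=\|x-u\|^2-\|x-z\|^2-2\lambda\langle Ay,z-u\rangle-2\langle\zeta,z-u\rangle.$$
In case (P), use
$$\langle Ax-Au,z-u\rangle\ge\alpha\|Ax-Au\|^2-\|Ax-Au\|\|x-z\|\ge-\|x-z\|^2/(4\alpha).$$
In case (E), the inequality $\langle x-\lambda Ax-y,y-z\rangle\ge0$ gives
$$\|x-z\|^2+2\lambda\langle Ay,z-y\rangle\ge\|x-y\|^2+\|y-z\|^2-2\lambda L\|x-y\|\|y-z\|.$$
Combine this with $\langle Ay,y-u\rangle\ge\langle Au,y-u\rangle$. □

The last lemma is needed only for Theorem 3.7. For an integer $j\ge1$, put
$$m_j=2j^2,\qquad\omega_j=j^{-3/2},\qquad F_j(s,t)=s^{m_j}(s+t+\omega_j)^{1-m_j}.$$
As a perspective of $s^{m_j}$, the function $F_j$ is convex where $s+t+\omega_j>0$. Let $S=\{(s,t):s,t\ge0,\ s^2+t^2\le1\}$.

**Lemma 2.6.** *For all large $j$ there is a convex polynomial $f_j$ on $\mathbb R^2$, of degree $O(j^{15/4})$, such that $f_j(0)=0$, $\nabla f_j(0)=0$, and $\|\nabla f_j-\nabla F_j\|\le e^{-6j^3}$ on $S$.*

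*Proof.* We drop the index from $m_j,\omega_j,F_j$. Put
$$b=s+t+\omega,\qquad r=\tfrac12\big((s-1)^2+(t-1)^2\big),\qquad\eta=e^{-7j^3}.$$
Then $r\le1$ on $S$, and $r\ge1-s-t$ everywhere. On the disc $E=\{r\le1+\omega/2\}$ we have $\omega/2\le b\le5$ and $|s|\le3$.

Consider the ellipse with foci $\omega/2$ and $5$ that passes through $\omega/4$. Inside it, the second derivative of $b^{1-m}$ is bounded by $e^{O(j^2\log j)}$. After normalization, the ellipse has $\varrho\ge1+\sqrt{\omega/5}$. Apply Lemma 2.1(iii) and integrate twice. This gives a real polynomial $g$ of degree $O(j^{15/4})$ that approximates $b^{1-m}$, together with two derivatives, within $e^{-8j^3}$ on $[\omega/2,5]$.

Let $G=s^mg(b)$ and $n=\deg G$. For large $j$ we have, on $E$,
$$\|\nabla(G-F)\|\le\eta,\qquad\|\nabla^2(G-F)\|\le\eta,\qquad\|\nabla^2G\|\le e^{j^3}.$$
Outside $E$ write $r=\cosh\chi$, where $\chi\ge\sqrt\omega/2$. Lemma 2.1(iv), applied on lines through $(1,1)$, gives $\|\nabla^2G\|\le e^{j^3}\mathrm{Ch}_n(r)\le e^{j^3+n\chi}$ there.

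Put $N=n+\lceil18j^3/\sqrt\omega\rceil$, and take a polynomial $\Psi$ with
$$\Psi'(r)=\eta\Big(1+\int_0^r\mathrm{Ch}_N^2\Big).$$
Then $\nabla^2(\Psi\circ r)\ge\Psi'(r)I\ge\eta I$. Outside $E$ we have $r-\omega/4\ge(1+r)/2\ge\cosh(\chi/2)$, so
$$\Psi'(r)\ge\frac{\eta\omega}4\cosh^2(N\chi/2)\ge\frac{\eta\omega}{16}e^{9j^3+n\chi}\ge e^{j^3+n\chi}.$$
Thus $G+\Psi\circ r$ has a positive semidefinite Hessian both on and outside $E$. On $S$ we have $\Psi'(r)\le2\eta$, so its gradient differs from $\nabla F$ by at most $4\eta$. Since $\nabla F(0)=0$, subtracting its affine part at $0$ yields $f_j$, with error at most $8\eta$. □

## 3. Main results

Our standing assumptions are these:

- $A:C\to H$ and $\bar\lambda$ are as in (P) or (E), and $0<\underline\lambda\le\lambda_n\le\bar\lambda$;
- $T:C\to C$ is $k$-strictly pseudocontractive, and $B=I-T$;
- $\Omega=VI(C,A)\cap Fix(T)$ is nonempty;
- $\beta_n\in[0,1]$ and $\sum\beta_n=\infty$;
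- $T_n=k_nI+(1-k_n)T$, where $k\le k_n<1$ and $1-k_n=\rho\lambda_n$ for a constant $\rho>0$;
- $\inf k_n>k$ or $\sup\beta_n<1$.

When $T=I$, the last two conditions hold with $k=0$ and a small $\rho$, so they impose no restriction.

**Algorithm 3.1.** Starting from $x_1\in C$, let
$$\begin{cases}y_n=x_n\ \text{ in case (P)},\qquad y_n=P_C(x_n-\lambda_nAx_n)\ \text{ in case (E)},\\ z_n=P_C(x_n-\lambda_nAy_n),\\ x_{n+1}=(1-\beta_n)x_n+\beta_nT_nz_n.\end{cases}$$

We write
$$\zeta_n=x_n-\lambda_nAy_n-z_n,\qquad v_n=\frac{x_n-z_n}{\lambda_n}=Ay_n+\frac{\zeta_n}{\lambda_n},$$
$$R_n^2=\|x_n-y_n\|^2+\|y_n-z_n\|^2+\|Bz_n\|^2.$$
Put $t_1=0$ and $t_{n+1}=t_n+\beta_n\lambda_n$, so that $t_n\to\infty$. Let $x(t)$ be the piecewise linear curve with $x(t_n)=x_n$. Then
$$x'(t)=-v_n-\rho Bz_n,\qquad t_n<t<t_{n+1}.\tag{3.1}$$

**Theorem 3.2.** *Let $A$ and $T$ be rational. Suppose that $C$ is a Kadec–Klee set, or that $\Omega$ meets $\operatorname{icr}C$. Then $\{x_n\}$ converges strongly to a point of $\Omega$.*

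*Proof.* **Step 1. Summability.** Let $p\in\Omega$ and $\xi_n=\langle\zeta_n,z_n-p\rangle\ge0$. Strict pseudocontractivity gives
$$\|T_nz_n-p\|^2\le\|z_n-p\|^2-(1-k_n)(k_n-k)\|Bz_n\|^2.$$
Together with Lemma 2.5, this yields
$$\begin{aligned}\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\beta_n\big[&\theta(\|x_n-y_n\|^2+\|y_n-z_n\|^2)+2\xi_n\\&+(1-k_n)(k_n-k)\|Bz_n\|^2+(1-\beta_n)\|x_n-T_nz_n\|^2\big].\end{aligned}$$
Also $\rho\underline\lambda\|Bz_n\|\le\|x_n-z_n\|+\|x_n-T_nz_n\|$. Under either alternative in the last standing assumption, it follows that
$$\sum_n\beta_n(R_n^2+\xi_n)<\infty.\tag{3.2}$$
Moreover, $\|x_n-p\|$ is nonincreasing. By Lemma 2.5, $\{y_n\}$ and $\{z_n\}$ are bounded.

**Step 2. A weak cluster point lies in $\Omega$.** By (3.2), along some subsequence we have $R_n\to0$ and $x_n\rightharpoonup q\in C$. Along it, for each $u\in C$,
$$\langle Au,u-z_n\rangle\ge\langle Az_n,u-z_n\rangle\ge\langle Az_n-Ay_n+v_n,u-z_n\rangle\to0.$$
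Similarly, $\langle Bu,u-z_n\rangle\ge\langle Bz_n,u-z_n\rangle\to0$. By Lemma 2.1(i), $q\in VI(C,A)\cap VI(C,B)$. Testing the second variational inequality at $Tq$ gives $Bq=0$. So $q\in\Omega$.

If $\Omega$ does not meet $\operatorname{icr}C$, the Kadec–Klee property makes this subsequence converge strongly. Since $\|x_n-q\|$ is nonincreasing, $x_n\to q$. We may therefore assume, after a translation, that $p=0\in\Omega\cap\operatorname{icr}C$. It remains to prove that $\{x_n\}$ is Cauchy.

**Step 3. An integrable majorant.** Let $D$ consist of all the points $y_n$ and $z_n$, and take $c$ from Lemma 2.2. We have $\langle\zeta_n,u\rangle\le\xi_n$ and $\langle A0,u\rangle\ge0$ for $u\in C$. Applying these inequalities to $u$ and $-cu$ gives
$$|\langle\zeta_n,u\rangle|\le\xi_n/c,\qquad\langle A0,u\rangle=0,\qquad\forall u\in D.\tag{3.3}$$
Hence both terms of $\Phi_n=\langle Ay_n,y_n\rangle+\rho\langle Bz_n,z_n\rangle$ are nonnegative.

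On $(t_n,t_{n+1})$, the vectors $v_n$, $Bz_n$, $x(t)-y_n$ and $x(t)-z_n$ all have norm $O(R_n)$. By (3.1) and (3.3),
$$-\frac12\frac d{dt}\|x(t)\|^2=\Phi_n+O(\xi_n+R_n^2).$$
Define $G(t)=\Phi_n+\xi_n+R_n^2$ on $(t_n,t_{n+1})$. Integration and (3.2) show that $\int_0^\infty G<\infty$.

**Step 4. The Cauchy property.** Fix $h>0$, and put $D_h(t)=\|x(t+h)-x(t)\|^2$. If $t\in(t_n,t_{n+1})$ and $t+h\in(t_l,t_{l+1})$, the same estimates give
$$\begin{aligned}-\tfrac12D_h'(t)={}&\langle Ay_n-Ay_l,y_n-y_l\rangle+\rho\langle Bz_n-Bz_l,z_n-z_l\rangle\\&+O(\xi_n+\xi_l+R_n^2+R_l^2).\end{aligned}$$
Apply Lemma 2.4(i) to $A$ and to $B$. We obtain $|D_h'(t)|\le M(G(t)+G(t+h))$ almost everywhere, with $M$ independent of $h$.

By (3.2), $x'$ is square integrable. Thus $D_h(t)\to0$ as $t\to\infty$, for each fixed $h$. Consequently,
$$\sup_{h>0}\|x(t+h)-x(t)\|^2\le2M\int_t^\infty G\to0.$$
So $\{x_n\}$ converges strongly, and its limit is $q$. □

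For the converse we compare the iterates with a curve, in the spirit of [14]. We call a piecewise $C^1$ curve $u:[0,\infty)\to C$, possibly with jumps, an *approximate trajectory* if there are piecewise continuous $w(t)\in H$ and $\varepsilon(t)\ge0$ such that:

(a) $\langle Au(t)-w(t),y-u(t)\rangle\ge-\varepsilon(t)$ for all $y\in C$;

(b) $\int_0^\infty(\|w\|^2+\varepsilon)<\infty$;

(c) $u(t)+\int_0^tw$ has finite total variation on $[0,\infty)$.

**Lemma 3.3.** *Let $T=I$, and let $u$ be an approximate trajectory. Start Algorithm 3.1 at $x_1=u(s)$. Then*
$$\sup_{t\ge0}\|x(t)-u(s+t)\|\to0\quad\text{as }s\to\infty.$$
*In particular, if $u$ has no strong limit at infinity, then for some $x_1$ the sequence $\{x_n\}$ does not converge strongly.*

*Proof.* Let $t\in(t_n,t_{n+1})$, and evaluate $u,w,\varepsilon$ at $s+t$. Lemma 2.5 and (a) give
$$\begin{aligned}2\lambda_n\langle v_n,x_n-u\rangle&=\|x_n-z_n\|^2+\|x_n-u\|^2-\|z_n-u\|^2\\&\ge\lambda_n^2\|v_n\|^2+\theta R_n^2+2\lambda_n\big(\langle w,\hat z_n-u\rangle-\varepsilon\big).\end{aligned}$$
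We have $x(t)=x_n-(t-t_n)v_n$ and $\|\hat z_n-x(t)\|\le2R_n$. Therefore
$$\langle v_n-w,x(t)-u\rangle\ge\Big(\frac{\lambda_n}2-(t-t_n)\Big)\|v_n\|^2-\frac{2\bar\lambda}\theta\|w\|^2-\varepsilon.$$
The first term on the right has nonnegative integral over every initial part of $[t_n,t_{n+1}]$.

Let $V_s$ be the variation in (c) over $[s,\infty)$. Let $N$ be the supremum of $\|x(t)-u(s+t)\|$ over any bounded interval starting at $0$. Integrating, and counting the jumps, we get
$$N^2\le2NV_s+\int_s^\infty\Big(\frac{4\bar\lambda}\theta\|w\|^2+2\varepsilon\Big).$$
Both $V_s$ and the integral tend to zero, which proves the first assertion. If all these runs converged strongly, $u$ would be Cauchy at infinity. □

**Theorem 3.4.** *Suppose that a sequence in $C$ converges weakly, but not strongly, to $p\notin\operatorname{icr}C$. Then there is a bounded linear inverse-strongly monotone $\Lambda:H\to H$ with the following property. For $Ax=\Lambda(x-p)$, $T=I$, and any admissible parameters in either case* (P) *or* (E), *Algorithm 3.1 fails to converge strongly from some $x_1\in C$.*

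*Proof.* Translate so that $p=0$. Shrinking a subsequence towards $0$ and dilating $C$, we may assume that $C$ contains a weakly null sequence of unit vectors. There is $q\in C$, with $0<\|q\|\le1$, such that $-cq\notin C$ for every $c>0$.

We build an approximate trajectory out of quarter turns. The constraint exerts a force during the even turns only. These forces allow all the turns to come from one linear mapping.

**Step 1. The parameters.** Put $d_j=4^{-j^2}$ for odd $j$, and $d_j=0$ for even $j$. For even $j\ge2$, separating $-4^{-j}d_{j+1}q$ from $C$ gives $h_j\in H$ with
$$\langle h_j,q\rangle=1,\qquad\langle h_j,y\rangle\ge-4^{-j}d_{j+1},\quad\forall y\in C.$$
Note that $\|h_j\|\ge1$. Put $\nu_0=1$. For $j=2,4,\dots$ in turn, choose $\gamma_j>0$ with
$$\gamma_j\|h_j\|\le4^{-j}\nu_{j-2},\qquad\gamma_j\|h_j\|^2\le8^{-j}d_{j+1},$$
and set $g_j=\gamma_jh_j$, $\nu_{j-1}=\gamma_jd_{j-1}$ and $\nu_j=\gamma_jd_{j+1}$. For odd $j$ let $\gamma_j=0$ and $g_j=0$. Then, for all $j\ge1$,
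$$\gamma_jd_j=0,\qquad\nu_j=\gamma_jd_{j+1}+\gamma_{j+1}d_j,\qquad0<\nu_j\le4^{-j}\nu_{j-1},\tag{3.4}$$
$$\|g_j\|^2\le8^{-j}\nu_j,\qquad\langle g_j,y\rangle\ge-4^{-j}\nu_j,\quad\forall y\in C.\tag{3.5}$$

**Step 2. The vectors.** From the weakly null sequence choose $e_0,e_1,\dots$ such that
$$|\langle e_n,y\rangle|\le\nu_{n+2}\quad\text{for }y\in\{q/\|q\|,\ e_0,\dots,e_{n-1},\ g_1,\dots,g_{n+2}\}.$$
The Gram matrix of $q/\|q\|,e_0,e_1,\dots$ differs from the identity by less than $1/2$ in Hilbert–Schmidt norm. Hence there are $e_n^*\perp q$ with $\|e_n^*\|\le2$ and $\langle e_n^*,e_l\rangle=\delta_{nl}$.

For $j\ge1$, the two vectors of *stage $j$* are
$$a_j=e_{2j-2}+2^{-j}e_{2j-1}+d_jq,\qquad b_j=e_{2j}.$$
The system $a_1,b_1,a_2,b_2,\dots$ has the biorthogonal vectors
$$a_j^*=2^je_{2j-1}^*,\qquad b_j^*=e_{2j}^*-2^{j+1}e_{2j+1}^*,$$
whose norms are $O(2^j)$. On its linear span define a linear mapping $\Lambda_0$ and a symmetric form $\sigma$ by
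$$\Lambda_0a_j=-\nu_jb_j+g_j,\qquad\Lambda_0b_j=\nu_ja_j,\qquad\sigma(v,v')=\langle\Lambda_0v,v'\rangle+\langle\Lambda_0v',v\rangle.$$

**Step 3. $\Lambda_0$ is almost skew.** We claim that
$$\sigma(v,v')=O(4^{-j}\nu_i)\tag{3.6}$$
whenever $v$ is a vector of stage $i$ and $v'$ is a vector of stage $j\ge i$.

Up to $O(4^{-j})$, the inner product of a vector of stage $i$ with one of stage $j$ equals $1$ for equal vectors and for the pair $(b_i,a_{i+1})$, and equals $0$ otherwise. Write $d(a_l)=d_l$ and $d(b_l)=0$. The choice of the $e_n$ gives
$$\langle g_i,v'\rangle=\gamma_id(v')+O(\nu_{j+1}),$$
and, when $j\le i+1$,
$$\langle g_j,v\rangle=\gamma_jd(v)+O(\nu_{i+1}).$$
By (3.4), these errors are $O(4^{-j}\nu_i)$, and so is $\nu_j$ when $j>i$. Disregarding terms of this size, we have three cases.

- If $j=i$, the terms $\pm\nu_i$ in $\sigma(a_i,b_i)$ cancel, and $\gamma_id_i=0$.
- If $j=i+1$, only the pair $(a_i,a_{i+1})$ contributes. Its contribution is $-\nu_i+\gamma_id_{i+1}+\gamma_{i+1}d_i=0$.
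- If $j\ge i+2$, then $\|g_j\|\le4^{-j}\nu_i$. The term $\gamma_id_j$ vanishes unless $i$ is even and $j\ge i+3$ is odd. In that case it equals $\nu_id_j/d_{i+1}\le4^{-j}\nu_i$.

This proves (3.6).

**Step 4. The mapping $\Lambda$.** Order the vectors as $a_1\prec b_1\prec a_2\prec\cdots$. For $v$ of stage $j$, put
$$\Lambda v=\Lambda_0v+\Big(4^{-j}\nu_j-\tfrac12\sigma(v,v)\Big)v^*-\sum_{v'\succ v}\sigma(v,v')\,(v')^*.$$
By (3.6), the series converges and
$$\|\Lambda v-\Lambda_0v\|=O(2^{-j}\nu_j).\tag{3.7}$$
By construction, $\langle\Lambda v,v\rangle=4^{-j}\nu_j$, and $\langle\Lambda v,v'\rangle+\langle\Lambda v',v\rangle=0$ for $v'\ne v$. For a finite combination $x=\sum c_vv$, the Cauchy–Schwarz inequality therefore gives
$$\|\Lambda x\|^2\le\langle\Lambda x,x\rangle\sum_v\frac{\|\Lambda v\|^2}{\langle\Lambda v,v\rangle}.$$
By (3.4), (3.5) and (3.7), the last sum is $O\big(\sum_j4^j(\nu_j+8^{-j})\big)$, which is finite. Call it $1/\alpha$.

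Then $I-2\alpha\Lambda$ is linear and nonexpansive on the span. Extend it by continuity, and by zero on the orthogonal complement. This extends $\Lambda$ to a linear $\alpha$-inverse-strongly monotone mapping on $H$.

**Step 5. The trajectory.** During stage $j$, let an angle $\tau$ increase from $0$ to $\pi/2$ at speed $\nu_j$, and put
$$u=\tfrac14(a_j\cos\tau+b_j\sin\tau),\qquad w=\Lambda u-\tfrac14g_j\cos\tau.$$
The point $u$ is a convex combination of $0$, $q$ and the $e_n$, so it lies in $C$. Since $\gamma_jd_j=0$, we have $\langle g_j,u\rangle=O(\nu_{j+1})$. Thus (3.5) gives condition (a) with $\varepsilon=O(4^{-j}\nu_j)$.

By (3.7), $\|u'+w\|=O(2^{-j}\nu_j)$ and $\|w\|=O(\nu_j)$. The stage lasts for the time $\pi/(2\nu_j)$, and the jump to the next stage has size $O(2^{-j})$. So (b) and (c) hold.

The endpoints $e_{2j}/4$ have no strong limit, and Lemma 3.3 completes the proof. □

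Theorems 3.2 and 3.4 together give the characterization.

**Theorem 3.5.** *For a nonempty closed convex set $C\subset H$, the following are equivalent.*

(i) *$C$ is a Kadec–Klee set.*

(ii) *Under the standing assumptions, Algorithm 3.1 converges strongly to a point of $\Omega$ for all rational $A$ and $T$ and all $x_1\in C$.*

(iii) *The iteration $x_{n+1}=P_C(x_n-\alpha Ax_n)$ converges strongly for every $x_1\in C$, every $\alpha>0$, and every affine $\alpha$-inverse-strongly monotone $A:H\to H$ with $VI(C,A)\ne\emptyset$.*

We turn to Cesàro means. Once Lemma 2.4(ii) is available, the argument is that of [2, 6].

**Theorem 3.6.** *Let $C$ be a Kadec–Klee set, and let $T:C\to C$ be rational and nonexpansive with a fixed point. For every $x\in C$, the means $\frac1N\sum_{n=0}^{N-1}T^nx$ converge strongly to a fixed point of $T$.*

*Proof.* By Lemma 2.1(ii), the means converge weakly to a fixed point $p$. They lie in $C$, so we are done if $p\notin\operatorname{icr}C$.

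Otherwise assume $p=0$, and put $x_n=T^nx$. Since $\sum\delta(x_n)\le\|x\|^2$, Lemma 2.4(ii) shows that $\gamma(h)=\lim_n\langle x_n,x_{n+h}\rangle$ exists, and that
$$|\langle x_n,x_{n+h}\rangle-\gamma(h)|\le\eta_n:=2K\sum_{i\ge n}\delta(x_i),\quad\forall h\ge0.$$
Average over $h$ with $n$ fixed. Weak convergence of the means gives $\limsup_N|N^{-1}\sum_{h<N}\gamma(h)|\le\eta_n$. Since $\eta_n\to0$, we have $\sum_{h<N}\gamma(h)=o(N)$. Hence
$$\Big\|\frac1N\sum_{n<N}x_n\Big\|^2=\frac2{N^2}\sum_{l=1}^N\sum_{h<l}\gamma(h)-\frac{\gamma(0)}N+O\Big(\frac1N\sum_{n<N}\eta_n\Big)\to0.\qquad\square$$

The bound on the degree cannot be dropped. The next construction uses Baillon's idea [3] of chaining planar convex functions. The degree estimate in Lemma 2.6 is what makes the sum entire.

**Theorem 3.7.** *Let $C$ be the closed ball of radius $2$ about $0$ in $\ell^2$. There is a convex function $f:\ell^2\to\mathbb R$, minimized at $0$, with the following properties.*

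(i) *$f$ extends to an entire function on complex $\ell^2$ that is bounded on bounded sets.*

(ii) *$A=\nabla f$ is $1$-inverse-strongly monotone on $C$. For $T=I$ and any admissible parameters, Algorithm 3.1 fails to converge strongly from some $x_1\in C$.*

(iii) *$I-\nabla f$ is a nonexpansive self-mapping of $C$, and the Cesàro means of one of its orbits do not converge strongly.*

*Proof.* **Step 1. The function.** Let $\{e_j\}$ be the standard basis, let $\epsilon_j=e^{-j^4}$, and for a large $j_0$ put
$$f(x)=\sum_{j\ge j_0}\epsilon_jf_j\big(\langle x,e_j\rangle,\langle x,e_{j+1}\rangle\big).$$
Differentiation gives
$$\nabla F_j(s,t)=\mu_j\Big[(t,-s)+\Big(\omega_j+\frac s{m_j},\frac s{m_j}\Big)\Big],\qquad\mu_j=\frac{m_js^{m_j-1}}{(s+t+\omega_j)^{m_j}}.\tag{3.8}$$
On $S$ this gradient is $O(j^2)$, and it vanishes when $s=0$. Thus $f_j=O(j^2)$ on $[0,\frac12]^2$. Applying Lemma 2.1(iv) in each variable, we get
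$$\epsilon_j|f_j|\le\exp\big(-j^4+O(j^{15/4})\big)$$
on every fixed complex ball. This proves (i).

Clearly $f$ is convex and $\nabla f(0)=0$. By Cauchy's estimates, $0\le\nabla^2f\le I$ on $C$ if $j_0$ is large. Averaging the Hessian along segments shows that $\nabla f$ is $1$-inverse-strongly monotone on $C$. So $I-\nabla f$ is nonexpansive there. It fixes $0$, and hence maps $C$ into $C$.

**Step 2. The trajectory.** During stage $j\ge j_0$, let $u=e_j\cos\tau+e_{j+1}\sin\tau$. Here $\tau$ increases from $0$ to $\pi/2-j^{-2}$ according to
$$\tau'=\epsilon_j\mu_j(\cos\tau,\sin\tau).$$
On this arc, $(4j^2)^{-m_j}\le\mu_j\le m_j$. So, for large $j_0$, the stage lasts at most $e^{j^3}/\epsilon_j$.

Put $w=\nabla f(u)$ and $\varepsilon=0$, so that (a) holds. Only the terms of $f$ with indices $j-1,j,j+1$ contribute to $w$. By (3.8) and Lemma 2.6,
$$\int_{\text{stage }j}\|u'+w\|\le\frac\pi2\Big(\omega_j+\frac2{m_j}\Big)+\frac{e^{j^3}}{\epsilon_j}\Big(\epsilon_{j-1}e^{-6(j-1)^3}+\epsilon_je^{-6j^3}+O(j^2)\epsilon_{j+1}\Big).$$
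This is summable, because $\epsilon_{j-1}/\epsilon_j\le e^{4j^3}$ and $\epsilon_{j+1}/\epsilon_j\le e^{-4j^3}$. The jump after stage $j$ is at most $j^{-2}$, so (c) holds. In stage $j$ we also have $\int\|w\|=O(1)$ and $\|w\|=O(j^2\epsilon_{j-1})$, which gives (b).

The curve visits every $e_j$ with $j\ge j_0$. Hence Lemma 3.3 proves (ii).

**Step 3. The means.** Apply Lemma 3.3 in case (P) with $\lambda_n=\beta_n=1$. It gives an orbit of $I-\nabla f$ that follows a tail of $u$ within $1/10$.

At the start of stage $j$, the curve stays within $1/10$ of $e_j$ for a time at least $W_j=1/(10m_j\epsilon_j)$. All earlier stages together last at most $\sum_{i<j}e^{i^3}/\epsilon_i=o(W_j)$. So suitable Cesàro means lie within $1/5+o(1)$ of $e_j$. This proves (iii). □

We record three special cases. The first concerns the algorithm of [16] without its viscosity and steepest descent terms.

**Corollary 3.8.** *Let $C$ be a closed subspace. Let $A$ be rational and $\alpha$-inverse-strongly monotone, let $T$ be rational and $k$-strictly pseudocontractive, and let $\Omega\ne\emptyset$. Fix $\lambda\in(0,2\alpha)$ and $r\in(k,1)$, and put $U=(rI+(1-r)T)P_C(I-\lambda A)$. For any $x_1\in C$ and any $\beta_n\in[0,1]$, the sequence*
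$$y_n=Ux_n,\qquad x_{n+1}=(1-\beta_n)y_n+\beta_nUy_n$$
*converges strongly to a point of $\Omega$.*

*Proof.* Apply Theorem 3.2 with the relaxation parameters $1,\beta_1,1,\beta_2,\dots$. □

**Corollary 3.9.** *Let $A:H\to H$ be a continuous monotone polynomial with a zero $p$, and let $x_1\in H$. Let $L$ be a Lipschitz constant of $A$ on the ball of radius $3\|x_1-p\|$ about $p$. If $\inf\lambda_n>0$ and $L\sup\lambda_n<1$, then*
$$x_{n+1}=x_n-\lambda_nA(x_n-\lambda_nAx_n)$$
*converges strongly to a zero of $A$.*

*Proof.* Apply Theorem 3.2 on that ball, in case (E), with $T=I$ and $\beta_n=1$. Since $\|x_n-p\|\le\|x_1-p\|$ and $\lambda_nL<1$, both projections leave their arguments unchanged. □

**Corollary 3.10.** *Let $\dim H=\infty$, and let $C=\{x:\langle h,x\rangle\ge0\}$ with $h\ne0$. There is a linear inverse-strongly monotone $A:H\to H$ for which the projection and extragradient methods, with any admissible step sizes, fail to converge strongly from some initial point.*

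*Proof.* Apply Theorem 3.4 with $p=0$ and an orthonormal sequence in $h^\perp$. □

**Remark 3.11.**

1) With $k=k_n=0$, Algorithm 3.1 contains the algorithms of [18, 19] with a constant step size. For rational data on Kadec–Klee sets, Theorem 3.2 upgrades their weak convergence to strong convergence.

2) A polynomial that is Lipschitzian on a whole subspace is affine there, so rational mappings supply the nonlinear cases of Corollary 3.8. For example, $x\mapsto x/(1+\|x\|^2)$ and the nonexpansive affine mappings generate rational nonexpansive mappings under composition and convex combination.

3) The limit in Theorem 3.2 may depend on $x_1$. The additional terms in [16] also select a prescribed solution, such as the one of minimum norm, and our results do not replace them for that purpose.

## References

[1] J.-B. Baillon, *Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert*, C. R. Acad. Sci. Paris Sér. A-B **280** (1975), A1511–A1514.

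[2] J.-B. Baillon, *Quelques propriétés de convergence asymptotique pour les contractions impaires*, C. R. Acad. Sci. Paris Sér. A-B **283** (1976), A587–A590.

[3] J.-B. Baillon, *Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$*, J. Funct. Anal. **28** (1978), 369–376.

[4] J.-B. Baillon, R. E. Bruck and S. Reich, *On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces*, Houston J. Math. **4** (1978), 1–9.

[5] H. H. Bauschke and T. T. Tung, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, arXiv:2605.25491 (2026).

[6] H. Brézis and F. E. Browder, *Nonlinear ergodic theorems*, Bull. Amer. Math. Soc. **82** (1976), 959–961.

[7] M. N. Bùi, H. Luo and X. Wang, *The Douglas–Rachford algorithm for normal cones converges only weakly*, arXiv:2610.26147 (2026).

[8] I. Daubechies, M. Fornasier and I. Loris, *Accelerated projected gradient method for linear inverse problems with sparsity constraints*, J. Fourier Anal. Appl. **14** (2008), 764–792.

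[9] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, Berlin, 1993.

[10] *FISTA converges only weakly*, arXiv:2612.10287 (2026).

[11] L. Forzani and D. Maldonado, *Properties of the solutions to the Monge–Ampère equation*, Nonlinear Anal. **57** (2004), 815–829.

[12] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math. **22** (1975), 81–86.

[13] G. Gripenberg, *On the asymptotic behaviour of nonlinear contraction semigroups*, Math. Scand. **44** (1979), 385–397.

[14] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. **29** (1991), 403–419.

[15] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal. **57** (2004), 35–61.

[16] J. S. Jung, *A composite extragradient-like algorithm for inverse-strongly monotone mappings and strictly pseudocontractive mappings*, Linear Nonlinear Anal. **1** (2015), 271–285.

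[17] G. M. Korpelevich, *An extragradient method for finding saddle points and for other problems*, Ekonom. i Mat. Metody **12** (1976), 747–756.

[18] N. Nadezhkina and W. Takahashi, *Weak convergence theorem by an extragradient method for nonexpansive mappings and monotone mappings*, J. Optim. Theory Appl. **128** (2006), 191–201.

[19] W. Takahashi and M. Toyoda, *Weak convergence theorems for nonexpansive mappings and monotone mappings*, J. Optim. Theory Appl. **118** (2003), 417–428.

[20] R. Wittmann, *Mean ergodic theorems for nonlinear operators*, Proc. Amer. Math. Soc. **108** (1990), 781–788.
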